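# A Weighted-path Following Decomposition Algorithm for Convex Quadratic Optimization with $\tilde O(\sqrt m)$ Master Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract** Many convex quadratic optimization (CQO) problems split into independent blocks when $m$ linking constraints are removed, or when $m$ linking variables are fixed. Cutting-plane methods coordinate the blocks in about $m$ master iterations per digit of accuracy. Barrier methods need about $\sqrt n$, where $n\ge m$ is the total number of inequalities. We give a deterministic algorithm that needs only $\sqrt m$, up to logarithmic factors. It follows the weighted-path through any strictly feasible primal-dual point and reduces the duality gap from $g_0$ to $\epsilon$ in $\mathcal O\big(\sqrt m\,\log^7(2n\sigma_C)\log(2g_0/\epsilon)\big)$ master iterations, where $\sigma_C$ is the ratio of the extreme initial weights. A master iteration exchanges $\mathcal O(m^2)$ real numbers with each block. The block approximately solves an unconstrained convex problem with $m+1$ times as many variables as it owns. The bound counts master iterations in real arithmetic, not the work inside the blocks. We also show that protocols whose messages have polynomially many bits need $\Omega((m/\log m)^{1/3})$ messages in the worst case.

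**Keywords** Convex quadratic optimization, Interior-point methods, Weighted-path, Decomposition, Polynomial complexity

**AMS 2010 subject classifications** 90C20, 90C51, 90C06, 90C60

## 1. Introduction

We study the CQO problem

$$(\mathcal P)\quad \min_x\Big\{\tfrac12x^TQx+c^Tx:\ Ax=b,\ Bx=d,\ x\ge0\Big\}$$

together with its dual

$$(\mathcal D)\quad \max_{x,y,u,z}\Big\{b^Ty+d^Tu-\tfrac12x^TQx:\ A^Ty+B^Tu+z-Qx=c,\ z\ge0\Big\}.$$

Here $x\in\mathbb R^n$, the matrix $Q$ is symmetric positive semidefinite, $A$ has $m$ rows, and the rows of $A$ and $B$ together are linearly independent. The matrices $Q$ and $B$ are block diagonal with respect to a partition of $x$ into $N\ge1$ blocks, and $B$ may be absent. Only the $m$ equations $Ax=b$ link the blocks. Problems whose blocks are linked by $m$ common variables, such as two-stage stochastic programs, will be treated at the same time.

Every strictly feasible primal-dual point lies on a weighted-path $xz=\omega^2$. Weighted-path and target-following methods [6] therefore need no centered start. For CQO, Moussaoui and Achache [9] state the bound $\mathcal O(\sqrt n\,\sigma_C\log(n/\epsilon))$ for a full-Newton step method, where $\sigma_C=\max(\omega)/\min(\omega)$. Their examples indicate that the weights can be reduced by a constant factor at each iteration. The factor $\sqrt n\,\sigma_C$ takes no account of how few constraints couple the variables. This raises the question of how much coordination between the blocks one constant reduction really needs.

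Since the work of Dantzig and Wolfe [4] and Benders [2], coordination has been measured in master iterations. Two general bounds are known. Cutting-plane methods need $\tilde O(m)$ master iterations per digit [16]. Barrier decomposition methods need $\tilde O(\sqrt n)$ [8, 10, 18].

Lee and Sidford [7] replaced $\sqrt n$ by the square root of the rank in linear optimization. Related weights have been used in distributed optimization [5] and, recently, in semidefinite optimization [15]. This does not settle our question, because the rank includes the private variables of all blocks. Eliminating those variables can create exponentially many inequalities, and then the factors $\log n$ in [7] are no longer small.

In this paper we show that $\tilde O(\sqrt m)$ master iterations per digit suffice from any strictly feasible primal-dual start. The number of blocks, their sizes and $\sigma_C$ enter only through $\log(n\sigma_C)$. No condition number of the data enters. To our knowledge, no bound of this kind was known for blocks of arbitrary number and size. The price is that the blocks solve larger subproblems than in classical decomposition, and we do not claim a better total operation count.

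The method replaces the linking vector by a Gaussian vector and lets each block respond by an affine rule. Several ingredients are borrowed. Optimizing over a Gaussian distribution is standard in variational inference, including convexity in the mean and a covariance factor [3] and the identity relating the covariance gradient to the mean Hessian [14]. Affine rules come from adjustable robust optimization [1], and were used in [19] to inscribe ellipsoids in projected polytopes. Adapting an ellipsoid along the path is in the spirit of [7, 16].

The new step is Lemma 3.3. After the private variables are eliminated, the Hessian of the lifted function is still determined by its gradient, up to logarithmic factors. The master therefore never has to control the individual slacks.

We use the following notation. Products, quotients and roots of vectors are componentwise, and $e$ is the all-ones vector. The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ is the corresponding inner product, and $\|\cdot\|_2$ is the spectral norm. For a positive semidefinite $M$ we write $\|Z\|_M^2=\operatorname{tr}(Z^TMZ)$. Logarithms are natural, and $\tilde O$ hides powers of logarithms.

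Section 2 describes the algorithm and Section 3 analyzes it. Section 4 contains examples and the lower bound, and Section 5 concludes.

## 2. A weighted-path following decomposition algorithm for CQO

### 2.1. The weighted-path and the block structure

Both kinds of linking are covered by the problem

$$(\mathcal I)\quad \min_\xi\{q(\xi):\ z(\xi):=G\xi+h\ge0\},\qquad \xi=(y,v),\quad v=(v_1,\dots,v_N),$$

with $y\in\mathbb R^m$, $v_j\in\mathbb R^{k_j}$, $k_j\ge0$, and $n\ge m\ge1$ inequalities. We make three assumptions.

- **Blocks.** We have $q=\sum_jq_j(y,v_j)$, with each $q_j$ convex quadratic. Each inequality belongs to one block $j$ and involves only $y$ and $v_j$. Each block has at least one inequality.
- **Rank.** With $P=\nabla^2q$, the matrix $P+G^TG$ is positive definite.
- **Interior point.** A *strictly feasible pair* $(\xi^0,x^0)$ is given. This means $z(\xi^0)>0$, $x^0>0$ and $\nabla q(\xi^0)=G^Tx^0$.

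To put $(\mathcal D)$ in this form, factor $Q=C^TC$ blockwise and take

$$v=(u,s),\qquad q=\tfrac12\|s\|^2-b^Ty-d^Tu,\qquad z=c+C^Ts-A^Ty-B^Tu.$$

The equation $\nabla q=G^Tx$ then reads $Ax=b$, $Bx=d$, $s=Cx$. So strictly feasible pairs are exactly the strictly feasible primal-dual points of $(\mathcal P)$ and $(\mathcal D)$. In either form the duality gap is $x^Tz$.

Any two solutions of $\nabla q(\xi)=G^Tx$ satisfy

$$(x-x')^T(z-z')=\|\xi-\xi'\|_P^2\ge0.\tag{1}$$

Let $\omega>0$ and write $w=\omega^2$. We have $q(\xi)=q(\xi^0)+(x^0)^T(z-z^0)+\frac12\|\xi-\xi^0\|_P^2$. Hence $q-\sum_iw_i\log z_i$ is strictly convex and has compact level sets. Its minimizer $\xi(\omega)$, together with $x=w/z$, is the unique strictly feasible pair with $xz=\omega^2$. The weighted-path through the start consists of the points $\xi(t\omega_0)$, $t>0$, where $\omega_0=\sqrt{x^0z^0}$.

A **master iteration** has three parts.

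1. The master sends $\mathcal O(m^2)$ numbers to the blocks.
2. Each block computes with its own data.
3. The master receives sums or minima, over the blocks, of $\mathcal O(m^2)$ numbers, and performs $\mathcal O(m^3)$ operations.

For $D\in\mathbb R^n_{++}$ put $M(D)=P+G^T\operatorname{diag}(D)G$. Its Schur complement $S(D)$ is defined by

$$y^TS(D)y=\min_v\|(y,v)\|^2_{M(D)}.$$

The submatrix $M(D)_{vv}$ is block diagonal, so $S(D)$ is a sum of block contributions. A linear system with matrix $M(D)$ can thus be solved in $\mathcal O(1)$ master iterations.

### 2.2. The lifted problem and the search direction

Fix the current strictly feasible pair $(\xi^c,x^c)$ and a target $w=\omega^2>0$. Put

$$\underline w=\min_i\min\{x_i^cz_i^c,\,w_i\},\qquad \nu=\frac{(x^c)^Tz^c+e^Tw}{\underline w}\ge2n.\tag{2}$$

Let $\psi\in C^2(\mathbb R)$ equal $-\log t$ on $[1/(2\nu),2\nu]$ and have constant second derivative on each side of this interval. Define

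$$F(\xi)=q(\xi)+\sum_{i=1}^n\psi_i(z_i(\xi)),\qquad \psi_i(t)=w_i\psi(t/z_i^c).$$

Each $\psi_i''$ is nonincreasing and takes values in $[\bar D_i/\kappa,\bar D_i]$, where

$$\bar D_i=w_i(2\nu/z^c_i)^2,\qquad\kappa=(2\nu)^4.$$

With $\bar M=M(\bar D)$ we therefore have

$$\bar M/\kappa\preceq\nabla^2F\preceq\bar M.\tag{3}$$

After an affine change of the variable $y$, we may assume

$$y^c=0,\qquad S(\bar D)=\Lambda I,\qquad\text{where }\Lambda=2\kappa\nu^2\underline w.\tag{4}$$

Let $\zeta$ be standard Gaussian in $\mathbb R^m$ and put $\hat\zeta=(1,\zeta)$. We replace $\xi$ by a matrix $\Xi=\binom YV$ with $m+1$ columns. Here $Y=[\,y\ \ E\,]$ with $E\in\mathbb R^{m\times m}$. Define

$$\widehat F(\Xi)=\mathbb E\,F(\Xi\hat\zeta),\qquad f(Y)=\min_V\widehat F(Y,V).\tag{5}$$

So the linking vector becomes $y+E\zeta$, and the private variables depend affinely on $\zeta$.

The minimization in (5) splits into $N$ **subproblems**, the $j$-th having $k_j(m+1)$ variables. The expectation of the quadratic part is explicit. Every other term is a one-dimensional Gaussian integral.

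From an approximate solution $V$, the blocks return their contributions to

$$\mathcal G=\nabla_Y\widehat F(Y,V)-\bar M_{yv}\bar M_{vv}^{-1}\nabla_V\widehat F(Y,V).\tag{6}$$

If $V$ is exact, then $\mathcal G=\nabla f(Y)$.

Let $J=[\,0\ \ I\,]$. Let $\mathcal S$ be the space of $m\times(m+1)$ matrices whose last $m$ columns form a symmetric matrix, and let $\Pi$ be the orthogonal projection onto $\mathcal S$. For a parameter $\mu>0$, the master takes the step

$$Y_+=Y-\frac1{2\beta}E\tilde R,\qquad \tilde R=\Pi\big(E^T(\mathcal G/\mu+Y)-J\big).\tag{7}$$

The constant $\beta$ is given below.

When $\mu$ is small enough, we take the first column $\xi$ of $\Xi$, put $z=z(\xi)$, and make one full-Newton step:

$$M(w/z^2)\Delta\xi=G^T(w/z)-\nabla q(\xi),\qquad \xi_+=\xi+\Delta\xi,\qquad x_+=\frac wz\Big(e-\frac{G\Delta\xi}z\Big).\tag{8}$$

### 2.3. The proximity measure

Put $\Phi_\mu(Y)=f(Y)/\mu+\frac12\|Y\|^2$. For nonsingular $E$ define

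$$R(Y;\mu)=E^T\nabla\Phi_\mu(Y)-J,\qquad\delta(Y;\mu)=\|R(Y;\mu)\|.$$

The measure $\delta$ vanishes exactly at the stationary points of $\Phi_\mu(Y)-\log|\det E|$. The determinant has order $m$, and this is the source of the factor $\sqrt m$.

We use the parameters

$$\ell=1+\log\kappa,\qquad\alpha=\frac1{180\ell^2},\qquad\beta=5\ell,\qquad\tau=\frac\alpha{32\beta},\qquad\theta=\frac{\tau^2}{\sqrt m},$$

$$\mu_0=\frac{\Lambda\sqrt{m+1}}\tau,\qquad\eta=\frac{\underline w}{128\nu^4},\qquad\varepsilon_\mu=\frac{\mu^2\tau^4}{4\Lambda}.$$

### 2.4. The generic algorithm

Each outer iteration halves $\omega$. Its inner loop moves to the new target.

> **Algorithm 1**
>
> **Input:** an accuracy $\epsilon>0$ and a strictly feasible pair $(\xi^0,x^0)$.
>
> Set $(\xi^c,x^c):=(\xi^0,x^0)$ and $\omega:=\omega_0$.
>
> **while** $(x^c)^Tz^c>\epsilon$ **do**
>
> 1. Set $\omega:=\omega/2$.
> 2. Form $F$ and the parameters, normalize as in (4), and set $Y:=J$, $\mu:=\mu_0$.
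> 3. Find $V$ with $\widehat F(Y,V)\le f(Y)+\varepsilon_\mu$.
> 4. If $3m\mu>\eta$, update $Y$ by (7), set $\mu:=\mu/(1+\theta)$ and return to step 3.
> 5. Apply (8) to the first column of $\Xi$, and set $(\xi^c,x^c):=(\xi_+,x_+)$.
>
> **endwhile**

Steps 2 and 5 take $\mathcal O(1)$ master iterations. Each pass through steps 3 and 4 takes one.

## 3. Convergence analysis

Up to Theorem 3.2 we consider steps 2–5 for an arbitrary target $w>0$. Write $\xi^*=(y^*,v^*)=\xi(\omega)$, $z^*=z(\xi^*)$, $x^*=w/z^*$ and $F^*=F(\xi^*)$.

We first check that modifying the logarithm has not moved the target.

**Lemma 3.1**
We have $1/\nu\le z_i^*/z_i^c\le\nu$ for all $i$. The point $\xi^*$ minimizes $F$. Moreover,

$$F(\xi^c)-F^*\le\nu^2\underline w,\qquad\|y^*\|\le1.$$

*Proof.* By (1), $(x^c)^Tz^*+(x^*)^Tz^c\le\nu\underline w$. The terms on the left are $x_i^cz_i^c(z_i^*/z_i^c)$ and $w_i(z_i^c/z_i^*)$, and all are positive. This gives the ratio bounds.

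Near $\xi^*$, the function $F$ therefore differs from $q-\sum_iw_i\log z_i$ by a constant. So $\nabla F(\xi^*)=0$.

Convexity gives $q(\xi^c)-q(\xi^*)\le(x^c)^T(z^c-z^*)\le(x^c)^Tz^c$. Hence

$$F(\xi^c)-F^*\le(x^c)^Tz^c+e^Tw\log\nu\le\nu\underline w(1+\log\nu)\le\nu^2\underline w.$$

Finally, (3) and (4) give $F(\xi^c)-F^*\ge\frac\Lambda{2\kappa}\|y^*\|^2=\nu^2\underline w\|y^*\|^2$. □

The next lemma shows that, after lifting, each inequality has nearly the same curvature in all $m+1$ directions.

**Lemma 3.2**
Let $\chi:\mathbb R\to[1,\kappa]$ be nonincreasing, and let $t$ be the component of $\zeta$ along some unit vector. Then

$$\alpha\,\mathbb E\chi(t)\,I\ \preceq\ \mathbb E\big[\chi(t)\hat\zeta\hat\zeta^T\big]\ \preceq\ \beta\,\mathbb E\chi(t)\,I.$$

*Proof.* By a rotation we may take $t=\zeta_1$. Let $g$ be the standard Gaussian density, and put $p=\chi g/\mathbb E\chi$. This is a probability density with $p\le\kappa g$.

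The matrix $\mathbb E[\chi\hat\zeta\hat\zeta^T]/\mathbb E\chi$ is the direct sum of an identity matrix and

$$\Gamma=\begin{pmatrix}1&\mathbb E_pt\\ \mathbb E_pt&\mathbb E_pt^2\end{pmatrix}.$$

By Jensen's inequality, $\exp(\mathbb E_pt^2/4)\le\kappa\,\mathbb E\exp(t^2/4)=\sqrt2\,\kappa$. Thus $\operatorname{tr}\Gamma\le1+4\ell\le5\ell$.

For $a\ge0$, differentiation shows that

$$\frac{g(a)}{1+a}=\int_a^\infty\frac{s^2+s+1}{(s+1)^2}\,g(s)\,ds\le\int_a^\infty g(s)\,ds.$$

Since $\chi$ is nonincreasing, for every real $a$ we get

$$\mathbb E\chi\ge\chi(a)\Pr(t\le a)\ge\frac{\chi(a)g(a)}{1+|a|}.$$

So $p(a)\le1+|a|$. Also $p(a)\le\kappa g(a)\le1$ when $|a|\ge\sqrt{2\log\kappa}$. Hence $p\le1+\sqrt{2\log\kappa}\le\sqrt{3\ell}$ everywhere.

Among densities bounded by $K$, the uniform density on an interval of length $1/K$ has the least variance, namely $1/(12K^2)$. Therefore $\det\Gamma=\operatorname{Var}_pt\ge1/(36\ell)$. The eigenvalues of $\Gamma$ lie between $\det\Gamma/\operatorname{tr}\Gamma\ge\alpha$ and $\operatorname{tr}\Gamma\le\beta$. □

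We now show that this property survives the elimination of any number of private variables.

**Lemma 3.3**
The function $f$ is convex and $C^2$, and $\nabla f$ is $\Lambda$-Lipschitz. Its minimum value is $F^*$, attained at $Y^*=[\,y^*\ \ 0\,]$. There is a symmetric positive definite matrix $H(Y)$, continuous in $Y$, such that

$$\nabla_Ef(Y)=H(Y)E\tag{9}$$

and, for every $m\times(m+1)$ matrix $\Theta$,

$$\alpha\|\Theta\|^2_{H(Y)}\le\nabla^2f(Y)[\Theta,\Theta]\le\beta\|\Theta\|^2_{H(Y)}.\tag{10}$$

*Proof.* The Hessian of $F$ is bounded and continuous, so $\widehat F$ is $C^2$. Let $G_i$ be row $i$ of $G$. Since $\mathbb E\hat\zeta\hat\zeta^T=I$,

$$\nabla^2\widehat F(\Xi)[Z,Z]=\|Z\|_P^2+\sum_i\mathbb E\big[\psi_i''(G_i\Xi\hat\zeta+h_i)(G_iZ\hat\zeta)^2\big].$$

In particular,

$$\kappa^{-1}\|Z\|_{\bar M}^2\le\nabla^2\widehat F(\Xi)[Z,Z]\le\|Z\|^2_{\bar M}.\tag{11}$$

Put $D_i=\mathbb E\,\psi_i''(G_i\Xi\hat\zeta+h_i)$. The argument of $\psi_i''$ has the form $a+a't$, with $a'\ge0$ and $t$ a unit component of $\zeta$. Applying Lemma 3.2 to each term gives

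$$\alpha\|Z\|_{M(D)}^2\le\nabla^2\widehat F(\Xi)[Z,Z]\le\beta\|Z\|_{M(D)}^2.\tag{12}$$

By (11) and the implicit function theorem, the minimizer $V(Y)$ in (5) is unique and $C^1$. So $f$ is $C^2$, and

$$\nabla^2f(Y)[\Theta,\Theta]=\min\big\{\nabla^2\widehat F(Y,V(Y))[Z,Z]:\ Z\text{ has upper block }\Theta\big\}.$$

Define $H(Y)=S(D)$, with $D$ evaluated at $(Y,V(Y))$. Minimizing all three sides of (12) over the lower block of $Z$ gives (10). In the same way, (11) and (4) give the Lipschitz constant $\Lambda$.

Let $V_1$ consist of the last $m$ columns of $V(Y)$. By Gaussian integration by parts, the gradient of $\widehat F$ in the last $m$ columns is

$$\mathbb E\big[\nabla F(\Xi\hat\zeta)\zeta^T\big]=\mathbb E\big[\nabla^2F(\Xi\hat\zeta)\big]\binom E{V_1}=M(D)\binom E{V_1}.$$

Its lower block vanishes by optimality, and its upper block is $\nabla_Ef$. Eliminating $V_1$ gives (9).

Finally, $\widehat F\ge F^*$ everywhere, with equality at $\Xi=[\,\xi^*\ \ 0\,]$. □

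It follows that $\Phi_\mu$ satisfies (9) and (10) with $H$ replaced by $K=I+H/\mu$. The last $m$ columns of $R$ are thus $E^TKE-I$. Since $K\succeq I$, we obtain

$$R\in\mathcal S,\qquad\|E\|_2^2\le1+\delta.\tag{13}$$

For fixed $Y$ and $\mu$ we use the local coordinates

$$\varphi(U)=\Phi_\mu(Y+EU),\qquad U=[\,U_0\ \ U_1\,],\quad U_1\in\mathbb R^{m\times m}.$$

Then $\nabla\varphi(0)=R+J$. Combining (9) with (10) shows that the Hessian of $\varphi$ cannot change quickly.

**Lemma 3.4**
Assume $\delta(Y;\mu)\le1/4$ and put $r=1/(8\beta)$. Then

$$\tfrac\alpha2I\preceq\nabla^2\varphi(U)\preceq\tfrac{3\beta}2I\qquad\text{whenever }\|U\|\le r.$$

*Proof.* Let $T(U)=E^TK(Y+EU)E$. By (10), the eigenvalues of $\nabla^2\varphi(U)$ lie between $\alpha\lambda_{\min}(T(U))$ and $\beta\lambda_{\max}(T(U))$. It suffices to prove $\|T(U)-I\|_2\le1/2$.

We have $\|T(0)-I\|_2\le\delta$. Let $t$ be the largest number in $[0,1]$ such that $\|T(t'U)-I\|_2\le1/2$ for all $t'\in[0,t]$. By (9), the last $m$ columns of $\nabla\varphi(tU)$ are $T(tU)(I+tU_1)$. Integrating the Hessian bound along the segment gives

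$$\|T(tU)(I+tU_1)-T(0)\|\le\tfrac32\beta r.$$

Since $\beta\ge5$,

$$\|T(tU)-I\|_2\le\delta+\tfrac32\beta r+\tfrac32r\le\tfrac14+\tfrac3{16}+\tfrac3{80}<\tfrac12.$$

By continuity, $t=1$. □

The next lemma bounds the error by a multiple of $m\mu$, with no dependence on $n$.

**Lemma 3.5**
If $\delta(Y;\mu)\le\tau$, then $f(Y)-F^*\le2m\mu$ and $\|Y\|^2\le3m$.

*Proof.* The function $\varphi(U)-\varphi(0)-\langle\nabla\varphi(0),U\rangle$ is convex and vanishes at $0$. By Lemma 3.4 it is at least $\alpha r^2/4$ when $\|U\|=r$. For $\|U\|\ge r$ it is therefore at least $\frac{\alpha r}4\|U\|=\tau\|U\|$.

Take $U=E^{-1}(Y^*-Y)$. Then $U_1=-I$, so $\|U\|\ge r$ and $\langle J,U\rangle=-m$. We obtain

$$\Phi_\mu(Y^*)\ge\Phi_\mu(Y)+\langle R,U\rangle-m+\tau\|U\|\ge\Phi_\mu(Y)-m.$$

As $\|Y^*\|\le1$, this gives

$$\frac{f(Y)-F^*}\mu+\frac12\|Y\|^2\le m+\frac12.$$

Both terms on the left are nonnegative, and the claims follow. □

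We next examine the accuracy and the cost of the subproblems.

**Lemma 3.6**
Assume $\delta(Y;\mu)\le\tau$.

(i) If $\widehat F(Y,V)\le f(Y)+\varepsilon_\mu$, then $\|\tilde R-R\|\le\tau^2$.

(ii) If $\mu\ge\eta/(6m)$, such a $V$ can be found with $\mathcal O(k_j^2m^2\log\nu)$ evaluations of the $j$-th subproblem objective and its gradient, for each $j$.

*Proof.* (i) Let $Z=\nabla\widehat F(Y,V)-\nabla\widehat F(Y,V(Y))$. By (11), $\widehat F$ is convex and $1$-smooth in the norm $\|\cdot\|_{\bar M}$. Its gradient in $V$ vanishes at $(Y,V(Y))$. The standard inequality for smooth convex functions [12, Theorem 2.1.5] gives

$$\tfrac12\|Z\|^2_{\bar M^{-1}}\le\widehat F(Y,V)-f(Y)\le\varepsilon_\mu.$$

Block inversion of $\bar M$, together with (4) and (6), gives $\|Z\|^2_{\bar M^{-1}}\ge\|\mathcal G-\nabla f(Y)\|^2/\Lambda$. By (13),

$$\|\tilde R-R\|\le\sqrt2\,\sqrt{2\Lambda\varepsilon_\mu}\,/\mu=\tau^2.$$

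(ii) Start from $[\,\xi^c\ \ 0\,]+\Theta$, where $\Theta$ has upper block $Y$ and lower block $-\bar M_{vv}^{-1}\bar M_{vy}Y$. Then $\|\Theta\|^2_{\bar M}=\Lambda\|Y\|^2\le3m\Lambda$. Also $\frac12\|\nabla F(\xi^c)\|^2_{\bar M^{-1}}\le F(\xi^c)-F^*$. By (11) and Lemma 3.1, the starting value exceeds $F^*$ by at most

$$2\big(F(\xi^c)-F^*\big)+\|\Theta\|^2_{\bar M}\le4m\Lambda.$$

So every subproblem has initial error at most $4m\Lambda$, and a final error $\varepsilon_\mu/N$ suffices. The ratio of these two numbers is $\nu^{\mathcal O(1)}$.

In the coordinates where $\bar M_{vv}=I$, each subproblem has Hessian between $I/\kappa$ and $I$. Its minimizer lies within distance $\sqrt{8\kappa m\Lambda}$ of the start, and its objective varies by $\mathcal O(\kappa m\Lambda)$ on that ball. In dimension $k$, the ellipsoid method reaches relative accuracy $\varepsilon$ on a ball in $\mathcal O(k^2\log(1/\varepsilon))$ evaluations [12]. This proves the claim. □

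One master step reduces the proximity measure as follows.

**Lemma 3.7**
If $\delta(Y;\mu)\le\tau$ and $\|\tilde R-R\|\le\tau^2$, then $E_+$ is nonsingular and

$$\delta(Y_+;\mu)\le\tau-6\tau^2.$$

*Proof.* Consider $\tilde\varphi(U)=\varphi(U)-\log\det(I+U_1)$ as a function on $\mathcal S$. Its gradient at $0$ is $R$. For $\|U\|\le r$, the Hessian of the second term lies between $0$ and $(1-r)^{-2}I\preceq2I$. By Lemma 3.4, the Hessian of $\tilde\varphi$ lies between $\frac\alpha2I$ and $2\beta I$ on this ball.

The step (7) corresponds to $U=-\tilde R/(2\beta)$, and $\|U\|\le\tau/\beta\le r$. In particular $E_+=E(I+U_1)$ is nonsingular. Let $\mathcal H$ be the mean Hessian of $\tilde\varphi$ on the segment from $0$ to $U$. Then

$$\nabla\tilde\varphi(U)=\Big(I-\frac{\mathcal H}{2\beta}\Big)R-\frac{\mathcal H}{2\beta}(\tilde R-R).$$

Since $\alpha/(4\beta)=8\tau$, we get $\|\nabla\tilde\varphi(U)\|\le(1-8\tau)\tau+\tau^2=\tau-7\tau^2$.

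Let $R_+=R(Y_+;\mu)=(I+U_1)\nabla\varphi(U)-J$. Then $\nabla\tilde\varphi(U)=\Pi\big((I+U_1)^{-1}R_+\big)$. Because $R_+\in\mathcal S$,

$$\langle\nabla\tilde\varphi(U),R_+\rangle=\|R_+\|^2_{(I+U_1)^{-1}}\ge\frac{\|R_+\|^2}{1+\tau}.$$

Hence $\|R_+\|\le(1+\tau)(\tau-7\tau^2)\le\tau-6\tau^2$. □

This gain pays for the update of $\mu$.

**Theorem 3.1**
At every execution of step 3 we have $\delta(Y;\mu)\le\tau$. The inner loop ends after $\mathcal O(\sqrt m\log^7\nu)$ passes. The first column $\xi$ of its final matrix $\Xi$ satisfies $F(\xi)-F^*\le\eta$.

*Proof.* Initially $R=\nabla f(J)/\mu_0$. By Lemmas 3.1 and 3.3,

$$\|\nabla f(J)\|\le\Lambda\|J-Y^*\|\le\Lambda\sqrt{m+1},$$

so $\delta(J;\mu_0)\le\tau$.

Suppose the bound holds before some step, and let $Y$ be the point after that step. Lemmas 3.6 and 3.7 give $\delta(Y;\mu)\le\tau-6\tau^2$. For $\mu_+=\mu/(1+\theta)$ we have

$$R(Y;\mu_+)=(1+\theta)R(Y;\mu)-\theta(E^TY-J).$$

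By (13) and Lemma 3.5, $\|E^TY-J\|\le\sqrt{5/4}\sqrt{3m}+\sqrt m\le3\sqrt m$. Therefore

$$\delta(Y;\mu_+)\le\tau-6\tau^2+4\theta\sqrt m\le\tau.$$

The number of passes is $\mathcal O(\theta^{-1}\log(3m\mu_0/\eta))$. Here $\theta^{-1}=\mathcal O(\sqrt m\log^6\nu)$ and $3m\mu_0/\eta=\nu^{\mathcal O(1)}$.

Finally, $\mu\le\mu_0$ implies $\varepsilon_\mu\le m\mu$. At termination, Jensen's inequality and Lemma 3.5 give

$$F(\xi)\le\widehat F(\Xi)\le f(Y)+\varepsilon_\mu\le F^*+3m\mu\le F^*+\eta.\qquad\square$$

The inner iterates need not be feasible. The final Newton step restores exact primal-dual feasibility.

**Theorem 3.2**
Given any strictly feasible pair and any target $w>0$, steps 2–5 use $\mathcal O(\sqrt m\log^7\nu)$ master iterations, with $\nu$ as in (2). They return a strictly feasible pair with

$$w/2\le x_+z_+\le w.$$

*Proof.* The count follows from Theorem 3.1. Write $\|a\|_w^2=\sum_iw_ia_i^2$ and $\rho=z/z^*-e$. By Lemma 3.1, $\bar D_i/\kappa\ge w_i/(4\nu^4(z_i^*)^2)$. So (3) yields

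$$\eta\ge F(\xi)-F^*\ge\frac{\|\rho\|_w^2}{8\nu^4}.$$

Thus $\|\rho\|_w\le\sqrt{\underline w}/4$. In particular $|\rho_i|\le1/4$ for all $i$, so $z>0$ and (8) is defined.

Let $a=G\Delta\xi/z$. From (8),

$$\nabla q(\xi_+)=G^Tx_+,\qquad z_+=z(e+a),\qquad x_+=(w/z)(e-a).$$

With $\rho'=\rho/(e+\rho)$, we have

$$x_+-x^*=-(w/z)(a+\rho),\qquad z_+-z^*=z(a+\rho').$$

By (1), $\sum_iw_i(a_i+\rho_i)(a_i+\rho_i')\le0$. Since $\rho_i\rho_i'\ge0$, the Cauchy–Schwarz inequality gives

$$\|a\|_w\le\|\rho+\rho'\|_w\le\tfrac73\|\rho\|_w\le\tfrac7{12}\sqrt{\underline w}.$$

So $a_i^2<1/2$ for all $i$. Hence $x_+>0$, $z_+>0$, and $x_+z_+=w(e-a^2)$ lies in the stated range. □

We can now state the main result.

**Theorem 3.3**
Let $(\mathcal I)$ satisfy the assumptions of Section 2.1. Put $g_0=(x^0)^Tz^0$ and $\sigma_C=\max(\omega_0)/\min(\omega_0)$, and let $0<\epsilon\le g_0$. Algorithm 1 returns a strictly feasible pair with duality gap at most $\epsilon$ after

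$$\mathcal O\Big(\sqrt m\,\log^7(2n\sigma_C)\,\log\frac{2g_0}\epsilon\Big)$$

master iterations.

*Proof.* Let $w^k=4^{-k}\omega_0^2$. By Theorem 3.2, the $k$-th outer iterate satisfies $w^k/2\le x^kz^k\le w^k$. At every outer iteration we therefore have

$$\nu\le\frac{5e^Tw^k}{\min(w^k)}\le5n\sigma_C^2.$$

The gap after $k$ outer iterations is at most $4^{-k}g_0$. □

If the first target lies on the central-path, the cost of a non-centered start is paid only once.

**Corollary 3.1**
Under the same assumptions, a gap of at most $\epsilon$ can be reached in

$$\mathcal O\Big(\sqrt m\,\Big[\log^7(2n\sigma_C)+\log^7(2n)\log\frac{2g_0}\epsilon\Big]\Big)$$

master iterations.

*Proof.* Apply Theorem 3.2 with $w=(g_0/n)e$, for which $\nu\le2n\sigma_C^2$. The new pair has gap at most $g_0$ and weight ratio at most $\sqrt2$. Then apply Theorem 3.3. □

## 4. Examples and a lower bound

The constants above were chosen for short proofs and are too conservative for computation. We report no numerical experiments. We give two classes of problems covered by Theorem 3.3, and then show that some power of $m$ is needed.

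**Example 1.** In $(\mathcal P)$, the diagonal blocks of $Q$ and $B$ may have any order and any rank, subject to the assumptions of Section 1. This includes multicommodity flow with convex quadratic costs for each commodity and $m$ shared capacities, given a strictly feasible primal-dual point. If $n\sigma_C$ is polynomial in $m$, the bound is $\tilde O(\sqrt m)$ per digit. For $n\ge m^2$, the better of the two earlier bounds is $\tilde O(m)$.

**Example 2.** Consider the two-stage stochastic problem

$$\min\Big\{q_0(y)+\sum_{j=1}^N\pi_jq_j(y,v_j):\ T_jy+W_jv_j\ge h_j,\ y\ge0,\ v_j\ge0\Big\},$$

with convex quadratic costs and probabilities $\pi_j>0$. It has the form $(\mathcal I)$, and the sign constraints imply the rank assumption. From a strictly feasible pair, the number of master iterations grows as the square root of the first-stage dimension. The number of scenarios and the size of the recourse problems appear only inside logarithms.

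For the lower bound we combine a chain of nearly orthogonal vectors, as in Nemirovski's oracle construction [11], with pointer chasing [13].

In the pointer chasing problem, two players hold maps $f_1,f_2:\{1,\dots,L\}\to\{1,\dots,L\}$. Starting from $j_0=1$, the maps are applied alternately to give $j_1,\dots,j_k$. We use the following consequence of [17]. Any randomized protocol that finds the parity of $j_k$ with error probability at most $1/3$, in fewer than $k/2$ messages, sends $\Omega(L/k-k\log L)$ bits.

**Theorem 4.1**
Fix an integer $\gamma\ge1$. For infinitely many $m$ there is a family of linear problems $(\mathcal I)$ with two blocks, each problem having a strictly feasible start with $n,\sigma_C,g_0\le m^{\mathcal O(\gamma)}$, such that the following holds. Any randomized protocol between the blocks that uses messages of at most $m^\gamma$ bits, and finds the optimal value within $1/m$ with probability at least $2/3$, needs $\Omega((m/\log m)^{1/3})$ messages. The implied constant depends on $\gamma$.

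*Proof.* Let $k$ be large and put $L=k^{4\gamma+3}$. Random sign vectors and Hoeffding's inequality give unit vectors $a_1,\dots,a_L$, in dimension $\Theta(k^2\log L)$, with $|a_i^Ta_j|\le1/(8k)$ for $i\ne j$.

The linking variables are vectors $y_1,\dots,y_k$ of this dimension and a scalar $t$. Hence $m=\Theta(k^3\log k)$. Put $y_0=a_1$, and let $f_i=f_1$ for odd $i$ and $f_i=f_2$ for even $i$. We minimize $t$ subject to

$$a_{f_i(j)}^Ty_i-a_j^Ty_{i-1}+t\ge0\quad(1\le i\le k,\ 1\le j\le L),\qquad t-a_j^Ty_k\ge0\quad(j\text{ odd}).\tag{14}$$

Block 2 holds the inequalities of the first kind with even $i$, and block 1 holds the others. Each block also holds the bounds $-e\le y_i\le e$ for $1\le i\le k$.

If $j_k$ is even, then $y_i=a_{j_i}$ and $t=1/(4k)$ is feasible. If $j_k$ is odd, add the inequalities with $j=j_{i-1}$, for $i=1,\dots,k$, to the last inequality with $j=j_k$. This gives $(k+1)t\ge1$, so $t\ge1/(2k)$. For large $k$, knowing the optimal value within $1/m$ therefore determines the parity of $j_k$.

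A protocol with fewer than $k/2$ messages sends at most $km^\gamma=\mathcal O(k^{4\gamma+1})$ bits. This contradicts the pointer chasing bound $\Omega(k^{4\gamma+2})$.

For the start, take $y_1=\dots=y_k=0$ and $t=2$. All slacks then lie in $[1,3]$. Give the inequalities (14) equal multipliers with sum $1$. In each coordinate of each $y_i$, a block's contribution to $G^Tx$ from (14) is at most $1$ in absolute value. The block cancels it, without communication, by choosing its two bound multipliers in $[1,2]$. The resulting pair is strictly feasible, with $\sigma_C^2\le3n$ and $g_0=\mathcal O(m)$. □

Theorem 4.1 concerns messages made of bits, whereas Algorithm 1 is stated for real numbers.

## 5. Conclusion

We have shown that the weighted-path of a block-structured CQO problem can be followed from any strictly feasible primal-dual point with $\tilde O(\sqrt m)$ master iterations for each halving of the weights. For problems with $m$ linking constraints, or with $m$ linking variables, this improves on the bound $\tilde O(\min\{m,\sqrt n\})$ of cutting-plane and barrier decomposition methods. The dependence on $n$ and $\sigma_C$ is polylogarithmic.

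Three questions remain open. The first is the correct exponent of $m$, for which we have $1/2$ from the algorithm and $1/3$ from the lower bound for bit messages. The second is whether one ordinary subproblem per block and master iteration can replace the lifted one. The third is whether an adaptive choice of $\theta$ makes the method efficient in practice.
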